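# Sharp worst-case complexity of Delaunay-based derivative-free optimization with nonconvex constraints and smooth surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract** The Δ-DOGS(Ω) algorithm of Alimo, Beyhaghi and Bewley minimizes an expensive function subject to expensive nonconvex constraints. This paper determines how many evaluations it needs to sample a point whose suboptimality and constraint violation are at most $\varepsilon$. The search domain is the unit cube of fixed dimension $n$, subproblems are solved exactly, and the worst case is taken over feasible problems and interpolants with bounded gradients and Hessians. With the boundary projection step omitted, the worst-case order is:

1. $\varepsilon^{-(n+1)/2}$ for constant $K$, when $K$ dominates the Hessian bound and the gradient bound is large enough relative to $K$;
2. $\varepsilon^{-n/2}$, the best possible, for adaptive $K$ with the optimal value as target;
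3. $\varepsilon^{-3n/2}$ when that target is too low by a small fixed amount and there are at least $n+2$ constraints.

Including the projection step replaces each exponent $a$ by $\max\{a,n-1\}$. The main new tool is a sharp summability inequality for points inserted one at a time into empty balls of bounded radius.

**Keywords** Response surface methods · Nonconvex constraints · Evaluation complexity

## 1 Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{over}\quad \Omega=\{x\in\Omega_s : c_\ell(x)\le 0,\ \ell=1,\dots,m\},\qquad \Omega_s=[0,1]^n, \tag{1}$$

in which $f$ and the $c_\ell$ are smooth and are known only through their values. We assume $\Omega\neq\emptyset$, and write $x^*$ for a minimizer and $f^*=f(x^*)$. The residual

$$T(x)=\max\{f(x)-f^*,\,c_1(x),\dots,c_m(x)\}$$

is nonnegative and vanishes exactly at the solutions. A point with $T(x)\le\varepsilon$ is an *$\varepsilon$-solution*. Under a Hessian bound, no deterministic method can guarantee one with fewer than order $\varepsilon^{-n/2}$ evaluations [9].

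Many methods for (1) replace the unknown functions by lower bounds and sample at a solution of the relaxed problem. Examples include Lipschitz methods without constraints [2] and kernel methods with constraints [13]. The result closest to our subject is due to Vinod, Israel and Topcu [12], who show that this strategy attains the order $\varepsilon^{-n/2}$ when gradients are available. Their lower bounds are accurate to within a multiple of the squared distance to the data, so a packing argument applies.

The Delaunay-based methods [1,4,6] use no gradients. They subtract from an interpolant a multiple $K$ of an uncertainty function $e(x)$, which can grow linearly with the distance to the data. In the absence of unknown constraints, stationarity of the search function still gives a quadratic estimate [5]. In Δ-DOGS(Ω) [1], however, the same function $e$ also defines the approximate feasible domain, and the search point may be pressed against the boundary of that domain. A packing argument converts Lemma 3 and Theorem 2 of [1] into the bounds $O(\varepsilon^{-n})$ for constant $K$ and $O(\varepsilon^{-4n})$ for adaptive $K$ with a target $y_0\le f^*$. We know of no better bounds.

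We ask what this double use of $e$ costs. The table gives the exact exponent of $1/\varepsilon$ in the worst case under Assumption 1 below. There are no logarithmic factors.

| Search rule | Without projection | With projection | Conditions for the lower bound |
|---|---|---|---|
| Constant $K\ge M$ | $(n+1)/2$ | $\max\{(n+1)/2,\,n-1\}$ | $m\ge1$, $L\ge(n+3)K$ |
| Adaptive, $y_0=f^*$ | $n/2$ | $\max\{n/2,\,n-1\}$ | $m\ge 1$ |
| Adaptive, $y_0<f^*$ | $3n/2$ | $3n/2$ | $m\ge n+2$, $f^*-y_0$ fixed and small |

Here $L$ and $M$ bound the gradients and Hessians. In particular, the constant $K$ algorithm is slower in the worst case than uniform sampling followed by a single search. The order $\varepsilon^{-(n+1)/2}$ already occurs on a linear program, with the splines used in [1].

Section 2 defines the algorithms and derives an optimality condition common to them. Section 3 proves the summability inequality. Sections 4 and 5 treat constant and adaptive $K$, Sect. 6 treats the projection, and Sect. 7 concludes.

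## 2 Optimization algorithms

### 2.1 Preliminary definitions

The initial dataset $S^0$ consists of the vertices of $\Omega_s$, and iteration $k$ produces $S^{k+1}=S^k\cup\{x_k\}$. The functions $p^k$ and $g_\ell^k$ interpolate $f$ and $c_\ell$ on $S^k$. Let $N(\varepsilon)$ be the first $k$ for which $S^k$ contains an $\varepsilon$-solution.

**Assumption 1** The functions $f$, $c_\ell$, $p^k$, $g^k_\ell$ are $C^2$ on $\Omega_s$, with gradients of norm at most $L$ and Hessians of operator norm at most $M$, where $L,M>0$.

This is the two-sided form of Assumptions 1 and 2 of [1], and it is in force throughout. We take $0<\varepsilon\le1$, and $\varepsilon$ sufficiently small in lower bounds. Constants implied by $O$ and $\gtrsim$ depend only on $n,m,L,M$ and the parameters $K,\Gamma,r$ introduced below.

**Definition 1** On a simplex of a Delaunay triangulation of $S^k$, with circumcenter $z$ and circumradius $\rho$, the *uncertainty function* is $e^k(x)=\rho^2-\|x-z\|^2$. A quadratic $b$ with Hessian $-2I$ is *empty* if $b\le0$ on $S^k$.

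The Delaunay property says that each quadratic piece of $e^k$ is empty. The next lemma collects known facts [6,10].

**Lemma 1** *For $x\in\Omega_s$,*

$$e^k(x)=\max_{b\ \mathrm{empty}}b(x)=\min_w\sum_{v\in S^k}w_v\|v-x\|^2, \tag{2}$$

*where $w$ ranges over convex weights with $\sum w_vv=x$. Moreover,*

$$\operatorname{dist}(x,S^k)^2\le e^k(x)\le n/4,\qquad |p^k-f|\le Me^k,\qquad |g_\ell^k-c_\ell|\le Me^k. \tag{3}$$

*Proof* For all such $b$ and $w$,
$$b(x)=\sum w_vb(v)+\sum w_v\|v-x\|^2\le\sum w_v\|v-x\|^2.$$
Equality holds for the quadratic and the barycentric weights of a simplex containing $x$. This proves (2) and the distance bound. Product weights on the vertices of the cube give $e^k\le n/4$. For the remaining bounds, expand the interpolation error to first order at $x$, evaluate at the points $v$, and average with the optimal weights. □

### 2.2 The search step

**Definition 2** The *search point* $\hat x_k$ is chosen by one of two rules, with ties broken arbitrarily. Each rule also determines a level $\sigma_k$ and a multiplier $K_k$. Write

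$$q_0^k=p^k-\sigma_k,\qquad q^k_\ell=g^k_\ell,\qquad Q^k=\max_{0\le j\le m}q_j^k .$$

- *Constant rule* [1, Algorithm 2]. Fix $K\ge M$ and set $K_k=K$. The point $\hat x_k$ minimizes $p^k-Ke^k$ subject to $g_\ell^k\le Ke^k$ for all $\ell$, and $\sigma_k$ is the minimum value.
- *Adaptive rule* [1, Algorithm 4]. Fix $y_0=f^*-\Gamma$ with $\Gamma\ge0$, and set $\sigma_k=y_0$. If $Q^k>0$ on $\Omega_s$, then $\hat x_k$ minimizes $Q^k/e^k$, and $K_k$ is the minimum value. Otherwise $K_k=0$, and $\hat x_k$ minimizes $p^k$ subject to $g_\ell^k\le0$ for all $\ell$.

By (3), $x^*$ is feasible for the constant rule, with value at most $f^*$. Thus $\sigma_k\le f^*$ under both rules. Call an iteration *regular* if $K_k>0$. At any other iteration, $Q^k(\hat x_k)\le0$.

Let $F_k$ be the smallest closed face of $\Omega_s$ containing $\hat x_k$, possibly $\Omega_s$ itself. Let $b_k$ be an empty quadratic with $b_k(\hat x_k)=e^k(\hat x_k)$, and let $A_k=\{j:q_j^k(\hat x_k)=Q^k(\hat x_k)\}$.

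**Lemma 2** *At a regular iteration,*

$$Q^k\ge K_ke^k\ \text{ on }\Omega_s,\quad\text{with equality at }\hat x_k. \tag{4}$$

*There are convex weights $(\lambda_j)_{j\in A_k}$ such that, in directions parallel to $F_k$,*

$$K_k\nabla b_k(\hat x_k)=\sum_{j\in A_k}\lambda_j\nabla q_j^k(\hat x_k). \tag{5}$$

*For $v\in S^k\cap F_k$ and $\delta=\|v-\hat x_k\|$,*

$$\sum_{j\in A_k}\lambda_jq_j^k(v)\le (K_k+M/2)\,\delta^2, \tag{6}$$

$$T(v)\le 2L\delta+K_k\delta^2. \tag{7}$$

*Inequality (7) also holds at iterations that are not regular.*

*Proof* For the adaptive rule, (4) restates the definition. For the constant rule, a point with $Q^k<Ke^k$ would be feasible with value below $\sigma_k$, and equality at $\hat x_k$ is immediate.

Since $b_k\le e^k$, the point $\hat x_k$ minimizes $\max_j(q_j^k-K_kb_k)$. It lies in the relative interior of $F_k$, so the first-order condition for a finite maximum gives (5).

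Hence $\sum\lambda_jq_j^k-K_kb_k$ vanishes to first order at $\hat x_k$ along $F_k$. Its Hessian has norm at most $M+2K_k$, and $b_k(v)\le0$. This gives (6). Also, by (4) and (5),
$$0\ge K_kb_k(v)\ge Q^k(\hat x_k)-L\delta-K_k\delta^2.$$
Now (7) follows from $T(v)\le Q^k(v)\le Q^k(\hat x_k)+L\delta$. If $K_k=0$, use $Q^k(\hat x_k)\le0$ instead. □

For a single function, (6) is the estimate of [5] mentioned in the introduction; see also [3, Lemma 3].

### 2.3 Feasible constraint projections

Without projection, $x_k=\hat x_k$. With projection, $x_k$ is obtained as follows.

**Definition 3** Fix $r>1$. A facet $\Phi$ of $\Omega_s$ is *violated* at $x$ if $x$ lies neither on $\Phi$ nor on the opposite facet, and
$$\operatorname{dist}(x,S^k\cap\Phi)>r\operatorname{dist}(x,\Phi).$$
Starting from $\hat x_k$, project orthogonally onto any violated facet until none remains. The result, reached after at most $n$ projections, is $x_k$. The iteration is *displaced* if $x_k\ne\hat x_k$.

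**Remark 1** Algorithm 1 of [1] also tests a facet opposite to one containing $x$. We omit this test to guarantee termination. Because the vertices are datapoints, it has no effect when $r^2\ge(n+3)/4$. For the value $r=2$ used in [1], this covers all $n\le13$.

**Lemma 3** *With $\Lambda=(2r/(r-1))^n$, we have $\|x_k-\hat x_k\|\le\Lambda\operatorname{dist}(x_k,S^k)$.*

*Proof* By construction, no facet is violated at a point of $S^k$. Consider one projection $x\mapsto y\in\Phi$, of length $t$. Let $v\in S^k$ be nearest to $y$, at distance $\delta$.

If $v$ lies on the facet opposite to $\Phi$, then $t\le1\le\delta$. Otherwise some point of $S^k\cap\Phi$ lies within $r\delta$ of $v$, so $rt<t+(1+r)\delta$. In both cases $t\le(\mu-1)\delta$, where $\mu=2r/(r-1)$. It follows that $\operatorname{dist}(x,S^k)\le\mu\delta$. Summing backward from the last projection bounds the total length by $(\mu^n-1)\operatorname{dist}(x_k,S^k)$. □

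**Lemma 4** *If $K_k\le\bar K$ for all $k<N(\varepsilon)$, then the number of displaced iterations $k<N(\varepsilon)$ is*
$$O\big(\varepsilon^{-(n-1)}+(\bar K/\varepsilon)^{(n-1)/2}\big).$$

*Proof* At these iterations, (7) gives
$$\operatorname{dist}(\hat x_k,S^k\cap F_k)\ge\delta_0:=\min\Big\{\varepsilon/(4L),\sqrt{\varepsilon/(2\bar K)}\Big\}.$$
By Lemma 3, $\operatorname{dist}(x_k,S^k\cap F_k)\ge\delta_0/(1+\Lambda)$. Moreover, $x_k\in F_k\cap\partial\Omega_s$. Displaced iterations with the same $F_k$ therefore give a $\delta_0/(1+\Lambda)$-separated subset of $\partial\Omega_s$, and there are only $3^n$ faces. □

## 3 Summability of the uncertainty function

A point with large uncertainty may be very close to an earlier datapoint. Its insertion nevertheless lowers the distance to the data throughout an ellipsoid. Decrements of an integrated distance are a standard tool in greedy quantization [8]. Here the relevant integral can be evaluated exactly, and it depends only on the uncertainty.

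**Theorem 1** *Let $x_1,x_2,\ldots\in[0,1]^d$. Suppose that each $x_k$ lies in an open ball, with center $z_k$ and radius $\rho_k\le R$, that contains no $x_i$ with $i<k$. Then*

$$\sum_k\big(\rho_k^2-\|x_k-z_k\|^2\big)^{(d+1)/2}\le\frac{2^d(d+1)}{\kappa_d}\,R\,(1+2R)^d,$$

*where $\kappa_d$ is the volume of the unit ball.*

*Proof* For $y\in\mathbb R^d$, put $u_k(y)=\min\{R,\|y-x_1\|,\dots,\|y-x_{k-1}\|\}$. The hypothesis gives $u_k(y)\ge\rho_k-\|y-z_k\|$. Since $u_{k+1}(y)=\min\{u_k(y),\|y-x_k\|\}$,

$$u_k(y)-u_{k+1}(y)\ge\big(\rho_k-\|y-z_k\|-\|y-x_k\|\big)_+ .$$

Let $a=\|x_k-z_k\|$. The set $\{y:\|y-z_k\|+\|y-x_k\|\le s\}$ is empty for $s<a$. For $s>a$ it is an ellipsoid with one semiaxis $s/2$ and $d-1$ semiaxes $\frac12\sqrt{s^2-a^2}$. Integrating over these level sets,

$$\int_{\mathbb R^d}(u_k-u_{k+1})\,dy\ \ge\ \frac{\kappa_d}{2^d}\int_a^{\rho_k}s\,(s^2-a^2)^{\frac{d-1}2}\,ds=\frac{\kappa_d}{2^d(d+1)}(\rho_k^2-a^2)^{\frac{d+1}2}.$$

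The left side telescopes. Its sum is at most $R(1+2R)^d$, because $0\le u_k\le R$ everywhere and $u_k=R$ outside $[-R,1+R]^d$. □

## 4 Constant $K$ algorithm

### 4.1 Upper bound

**Theorem 2** *Under the constant rule,*

$$\sum_{k\ \mathrm{not\ displaced}}T(x_k)^{(n+1)/2}=O(1). \tag{8}$$

*Consequently, $N(\varepsilon)=O(\varepsilon^{-(n+1)/2})$ without projection, and $N(\varepsilon)=O(\varepsilon^{-(n+1)/2}+\varepsilon^{-(n-1)})$ with projection.*

*Proof* By (3), (4) and $\sigma_k\le f^*$,

$$T(\hat x_k)\le Q^k(\hat x_k)+Me^k(\hat x_k)\le2Ke^k(\hat x_k). \tag{9}$$

Iterations with $e^k(x_k)=0$, including those at vertices, thus contribute nothing to (8).

Fix a face $F$ of dimension $d\ge1$, and consider the remaining undisplaced iterations with $F_k=F$. On the affine hull of $F$, write $b_k(y)=\rho_k^2-\|y-z_k\|^2$, with $z_k$ in that hull. By (5), $\|x_k-z_k\|\le L/(2K)$. Hence $\rho_k^2\le n/4+L^2/(4K^2)$.

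Theorem 1 now gives $\sum e^k(x_k)^{(d+1)/2}=O(1)$. Since $e^k\le n/4$, the exponent may be raised to $(n+1)/2$. Summing over faces and using (9) proves (8). Finally, $T(x_k)>\varepsilon$ for $k<N(\varepsilon)-1$, and Lemma 4 counts the displaced iterations. □

**Remark 2** Without projection, (8) gives $T(x_k)\to0$, so *every* limit point of the iterates solves (1). No bound on the circumradii of the triangulation is needed.

### 4.2 Lower bound

In the lower bounds we write $x=(x',t)$ and call $t$ the *height*. The facets $t=0$ and $t=1$ are the *bottom* and the *top*. Unused constraints, and their interpolants, are set equal to $-1$. The *exact* interpolants are $p^k=f$ and $g^k_\ell=c_\ell$. They are used wherever no others are specified.

**Lemma 5** *Suppose that one constraint is used, and that at a regular iteration $\hat x_k$ has height $t\in(0,\frac12]$ and $\partial_tp^k(\hat x_k)\ge(n+2)K_k$. Then $g_1^k(\hat x_k)=K_ke^k(\hat x_k)$.*

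*Proof* Otherwise $A_k=\{0\}$, and (5) gives $\partial_tb_k(\hat x_k)\ge n+2$. At the point of the top directly above $\hat x_k$ we would then have $b_k\ge(1-t)(n+1)>n/4$. This contradicts Lemma 1. □

**Theorem 3** *Let $L\ge(n+3)K$. Under the constant rule, with or without projection and for all tie-breaking, the following hold.*

*(a) The linear program $f=(n+2)Kt$, $c_1=2\varepsilon(3-4t)$ has $N(\varepsilon)\gtrsim\varepsilon^{-(n+1)/2}$ for every interpolation scheme that reproduces affine functions.*

*(b) There is a single $C^\infty$ problem which, with exact interpolants, has $N(\varepsilon)\gtrsim\varepsilon^{-(n+1)/2}/\log^2(1/\varepsilon)$ for all small $\varepsilon$.*

*Proof* Let $\beta=(n+2)K$ and $f=\beta t$. Let $c_1=c(t)$ be nonincreasing with $c(\frac34)\le0$, and use exact interpolants. Suppose that $[a,a']\subset[0,\frac14]$ satisfies
$$c(a)\le6\varepsilon,\qquad c(a'+2\varepsilon/K)>\varepsilon .$$
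We claim that

$$N(\varepsilon)+2^n\ge 2^{-n}(a'-a)\big(K/(26\varepsilon)\big)^{(n+1)/2}. \tag{10}$$

*The datapoints stay behind a moving front.* Fix $u\in[a,a']$, and let $k(u)$ be the first iteration with $\sigma_k>\beta u$. For $k<k(u)$, the height $t$ of $\hat x_k$ satisfies
$$\beta t=\sigma_k+Ke^k(\hat x_k)\le\beta/4+Kn/4,$$
so $t\le\frac12$. If $t>u$, Lemma 5 gives $Ke^k(\hat x_k)=c(t)\le6\varepsilon$, and hence $t\le u+2\varepsilon/K$.

Projection either preserves the height or sets it to $0$ or $1$. Thus every point of $S^{k(u)}$ has height at most $u+2\varepsilon/K$ or lies on the top. In the first case $c>\varepsilon$, and in the second $f-f^*\ge\beta/4>\varepsilon$. Since $N(\varepsilon)$ is finite by Theorem 2, we obtain $k(u)<N(\varepsilon)$.

*The front is densely sampled.* Let $y$ have height $u$. At iteration $k(u)$ it must be infeasible for the search, because its value is at most $\beta u$. Hence $e^{k(u)}(y)<6\varepsilon/K$. Take optimal weights $w$ in (2), and write $t_v$ for the height of $v$. Points of the top satisfy $t_v-u\le\frac43\|v-y\|^2$, so
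$$\sum w_v(t_v-u)_+\le2\varepsilon/K+8\varepsilon/K.$$
Since $\sum w_v(t_v-u)=0$, it follows that $\sum w_v|t_v-u|\le20\varepsilon/K$. Therefore some $v\in S^{N(\varepsilon)}$ satisfies
$$\|v-y\|^2+|t_v-u|\le26\varepsilon/K .$$
For a given $v$, the points $y$ satisfying this inequality have volume at most $2^n(26\varepsilon/K)^{(n+1)/2}$. These sets cover the slab $a\le t\le a'$, which proves (10).

For (a), take $[a,a']=[0,\frac14]$. For (b), take $c(t)=\gamma\exp(-1/(\frac14-t))$ for $t<\frac14$ and $c(t)=0$ otherwise, with $\gamma>0$ small enough for Assumption 1. The heights at which $c$ equals $6\varepsilon$, $2\varepsilon$ and $\varepsilon$ are separated by gaps of order $\log^{-2}(1/\varepsilon)$. Let $a$ and $a'$ be the first two. □

**Remark 3** The exponent in Theorem 1 cannot be lowered in any dimension, whatever the constant. Otherwise the proof of Theorem 2 would contradict Theorem 3(a). Some loss in Theorem 3(b) is also necessary, since (8) gives $N(\varepsilon)=o(\varepsilon^{-(n+1)/2})$ for each fixed run without projection.

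**Remark 4** A uniform grid of mesh $h$ has $e\le nh^2/4$. By (9), a grid of $O(\varepsilon^{-n/2})$ points followed by one search yields an $\varepsilon$-solution. The extra factor $\varepsilon^{-1/2}$ is therefore caused by where the constant rule samples.

## 5 Adaptive $K$ algorithm

The front in Theorem 3 advances because $\sigma_k$ increases. The adaptive rule holds the level fixed, which allows (6) to separate iterates with the same active set. This works whenever the interpolants are accurate at the new point, so we first count the iterations at which they are not.

The next lemma is a noiseless bound of eluder type [11]; the one-dimensional case is studied in [7]. The volume-growth argument in its proof is standard, but on its own it loses a logarithm. The second part of the proof removes that loss.

**Lemma 6** *Let $x_1,\dots,x_N\in\Omega_s$, and let $\phi_1,\dots,\phi_N$ be $C^2$ functions whose gradients and Hessians have norm at most $1$. If $\phi_k(x_i)=0$ for $i<k$ and $|\phi_k(x_k)|\ge\varepsilon$, then $N=O(\varepsilon^{-n/2})$.*

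*Proof* Scale each function so that $\phi_k(x_k)=\varepsilon$, and put $G_k=\|\nabla\phi_k(x_k)\|$. Divide $\Omega_s$ into cells of side $h$, where $h$ is the largest power of two with $nh^2\le\varepsilon/4$. Assign $x_k$ to class $0$ if $G_k<8nh$, and to class $j\ge1$ if $4n2^jh\le G_k<8n2^jh$.

*Each cell contains $O(j+1)$ points of class $j$.* Let $\eta=\varepsilon/(64n2^jh)$. Given such a point $x_k$, other than the first, let $P$ be the $\eta$-neighborhood of the convex hull of its predecessors in the same cell and class. Let $\psi$ be the linear Taylor polynomial of $\phi_k$ at $x_k$. On $P$,
$$|\psi|\le nh^2/2+G_k\eta\le\varepsilon/4.$$
On $(P+x_k)/2$ we therefore have $\psi\ge3\varepsilon/8$. These two sets are disjoint, and both lie in the next set $P$. So the volume of $P$ grows by a factor of at least $1+2^{-n}$ with each point. It starts at $\kappa_n\eta^n$ and never exceeds $\kappa_n(\sqrt n\,h+\eta)^n$. The claim follows from $h/\eta\le2^{j+4}$.

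*Only $O(2^{-j}h^{-n})$ cells contain a point of class $j$.* This is trivial for $j=0$. For a nonempty class $j\ge1$ we have $2^jh<1$, so the cells can be grouped into blocks of side $2^jh$. Let $x_k$ be the last point of class $j$ in a block. All the others in that block are zeros of $\phi_k$.

On the block, $\nabla\phi_k$ differs from $\nabla\phi_k(x_k)$ by at most $\sqrt n\,2^jh\le G_k/(4\sqrt n)$. Thus $\|\nabla\phi_k\|\le2G_k$ there, and some partial derivative $\partial_i\phi_k$ has constant sign and modulus at least $G_k/(2\sqrt n)$. Take two zeros in the same column of cells parallel to axis $i$. Integrating $\nabla\phi_k$ between them shows that their $i$th coordinates differ by at most $4nh$. Each of the $2^{j(n-1)}$ columns therefore contributes $O(1)$ cells, and there are $(2^jh)^{-n}$ blocks.

Together the two claims give $N=O\big(h^{-n}\sum_j(j+1)2^{-j}\big)=O(\varepsilon^{-n/2})$. □

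**Theorem 4** *Under the adaptive rule without projection,*

$$N(\varepsilon)=O\big((\varepsilon^{-1}+\Gamma\varepsilon^{-3})^{n/2}\big).$$

*With projection, the same bound holds with an additional term $O(\varepsilon^{-(n-1)})$.*

*Proof* For $k<N(\varepsilon)$ we have $\operatorname{dist}(x^*,S^k)\ge\varepsilon/L$. By (3), $e^k(x^*)\ge\varepsilon^2/L^2$ and $Q^k(x^*)\le\Gamma+Me^k(x^*)$. Hence
$$K_k\le\bar K:=M+\Gamma L^2\varepsilon^{-2}.$$
Lemma 4 accounts for the displaced iterations. It remains to count the undisplaced iterations $k<N(\varepsilon)-1$. Put $c_0=f-y_0$, so that $q_j^k$ interpolates $c_j$ for $0\le j\le m$, and $\max_jc_j(x_k)\ge T(x_k)>\varepsilon$.

Consider first the iterations at which $|q_j^k(x_k)-c_j(x_k)|\ge\varepsilon/4$ for some $j$. Lemma 6, applied to a fixed multiple of these interpolation errors, shows that there are $O(\varepsilon^{-n/2})$ of them.

At each remaining iteration, $Q^k(x_k)>3\varepsilon/4$. The iteration is therefore regular, and $c_j(x_k)>\varepsilon/2$ for every $j\in A_k$. If $i<k$ are two such iterations with $F_i=F_k$ and $A_i=A_k$, then (6) at iteration $k$ gives

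$$\varepsilon/2<\sum_{j\in A_k}\lambda_jc_j(x_i)\le(\bar K+M/2)\|x_i-x_k\|^2 .$$

Each of the at most $3^n2^{m+1}$ pairs $(F,A)$ thus occurs $O((\bar K/\varepsilon)^{n/2})$ times. □

**Remark 5** For $\Gamma=0$, the matching bound $N(\varepsilon)\gtrsim\varepsilon^{-n/2}$ follows from the classical argument [9]. Run the algorithm with $f=p^k=y_0=0$ and $g_1^k=2\varepsilon$. Until order $\varepsilon^{-n/2}$ points have been sampled, some ball of radius $C\sqrt\varepsilon$ in $\Omega_s$ contains none of them. Let $c_1$ equal $2\varepsilon$ minus a smooth bump of height $2\varepsilon$ supported in that ball. For large $C$, Assumption 1 holds.

### 5.1 A target below the optimal value

The term $\Gamma\varepsilon^{-3}$ in Theorem 4 is also sharp. With a low target, a slightly infeasible region of small objective value is sampled much more finely than the neighborhood of the solution.

**Theorem 5** *Let $m\ge n+2$, and fix $\Gamma>0$ sufficiently small in terms of $n,L,M$. Under the adaptive rule, with or without projection, there are problems and runs with exact interpolants for which $N(\varepsilon)\gtrsim\varepsilon^{-3n/2}$.*

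*Proof* Let $\chi(t)\in[0,1]$ be smooth, equal to $0$ for $t\le\frac14$ and to $1$ for $t\ge\frac12$. Denote coordinates by superscripts. For $\xi\in\Omega_s$ of height above $\frac12$, define $y_0=0$ and

$$f=\Gamma\chi,\qquad c_j=\frac{\Gamma\chi}{2n}\big(x^{(j)}-\xi^{(j)}\big)\ \ (1\le j\le n),\qquad c_{n+1}=-\sum_{j=1}^nc_j,\qquad c_{n+2}=2\varepsilon(1-\chi).$$

Assumption 1 holds for small $\Gamma$ and $\varepsilon$. The only feasible point is $\xi$, so $f^*=\Gamma$. Every $\varepsilon$-solution has $\chi\ge\frac12$, and hence lies within $\delta=4n^3\varepsilon/\Gamma$ of $\xi$.

Since $|c_j|\le f/2$ for $1\le j\le n+1$,
$$Q^k=\max\{\Gamma\chi,\ 2\varepsilon(1-\chi)\}>0.$$
This does not depend on $\xi$, so one sequence of iterates is a valid run for all these problems.

Choose two values of $\xi$ at distance $3\delta$ from each other, one of them $(\frac12,\dots,\frac12,\frac34)$. Let $N$ be the larger of the two values of $N(\varepsilon)$. Then $S^N$ contains two distinct interior points, of height above $\frac12$, within $5\delta$ of each other. Let $x_k$ be the later one. Being interior, it is not displaced, and $A_k=\{0\}$. By (6),
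$$\Gamma\le25(K_k+M/2)\delta^2,$$
so $K_k\gtrsim\varepsilon^{-2}$. On the slab $t\le\frac14$, (3) and (4) now give
$$\operatorname{dist}(x,S^k)^2\le2\varepsilon/K_k=O(\varepsilon^3).$$
Thus $N+2^n\ge|S^k|\gtrsim\varepsilon^{-3n/2}$. □

## 6 The cost of feasible constraint projections

It remains to show that the term $\varepsilon^{-(n-1)}$ is attained. In the example below, the search keeps asking for points just above the bottom. Over a fixed region, the projection refuses them for as long as the bottom has gaps larger than a multiple of $\varepsilon$.

**Theorem 6** *Let $n\ge2$. Consider the constant rule with $L\ge(n+3)K$, or the adaptive rule with $\Gamma=0$. With projection, there are a problem with one constraint and interpolants satisfying Assumption 1 for which $N(\varepsilon)\gtrsim\varepsilon^{-(n-1)}$, for all tie-breaking and every order of projections.*

*Proof* Under the constant rule, put $\alpha=K$. Under the adaptive rule, let $\alpha>0$ be small in terms of $n,L,M$. Define

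$$\beta=(n+2)\alpha,\qquad\tau=2\varepsilon/\alpha,\qquad\theta=9r^2\tau^2,\qquad\omega(x')=1+\|x'\|^2,$$
$$g=\alpha\tau\,\omega(x'),\qquad p=g+\beta t .$$

Let $\chi(t)\in[0,1]$ be smooth and supported in $(\frac14,\frac34)$, with $\chi(\frac12)=1$. Set $c_1=(1-\chi)g$. Under the constant rule, set $f=p$. Under the adaptive rule, set $f=(1-\chi)p+\chi\beta\tau$, so that $y_0=f^*=\beta\tau$. All these functions satisfy the bounds of Assumption 1 for small $\varepsilon$. We use $p^k=p$ and $g_1^k=g$ as long as they interpolate the data.

Let $\rho_0=1/(2\Lambda)$. Fix concentric balls $U\subset U^+\subset(0,1)^{n-1}$, of radii $\eta$ and $2\eta$, on which $\|x'\|\le\rho_0/2$. Call $S^k$ *confined* if each of its points $(v',t_v)$ satisfies one of the following:

- (i) $t_v=0$;
- (ii) $0<t_v\le\tau$ and $v'\notin U^+$;
- (iii) $t_v=1$, and either $v'=0$ or $\|v'\|\ge\rho_0$.

The set $S^0$ is confined. On a confined set, $p$ and $g$ interpolate the data and $c_1\ge2\varepsilon$. It therefore suffices to show that $S^{k+1}$ is confined whenever $S^k$ is confined and
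$$|S^k|<\big(\eta/(6r\tau)\big)^{n-1}.$$

*Step 1: a test point.* By volume comparison, there is $y'\in U$ such that $(y',0)$ is at distance at least $6r\tau=2\sqrt\theta$ from every datapoint on the bottom. Consider
$$b(x)=4\theta-\|x'-y'\|^2-t^2+(\omega(y')-4\theta)\,t .$$
At points of type (i), $b\le0$. At points of type (ii), $b\le4\theta-\eta^2+2\tau<0$. At points of type (iii), $b=\|y'\|^2-\|v'-y'\|^2\le0$. So $b$ is empty, and for $0\le t\le\tau$,
$$e^k(y',t)\ge t\,\omega(y')+4\theta(1-t)-t^2\ge(t+\theta)\,\omega(y').$$

Under the constant rule, $(y',\tau-\theta)$ is therefore feasible for the search, and $\sigma_k\le\beta(\tau-\theta)$. Under the adaptive rule, $Q^k\ge g>0$, and the point $(y',\tau)$ gives $K_k\le\alpha\tau/(\tau+\theta)$. With $\mu=\alpha\tau/K_k$, both rules thus satisfy

$$0<K_k\le\alpha,\qquad\sigma_k\le\beta\tau,\qquad\mu\ge\sigma_k/\beta+\theta. \tag{11}$$

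*Step 2: the search point is low.* Write $\hat x_k=(x',t)$. By (4) and (11), $\beta t\le\beta\tau+\alpha n/4$, so $t\le\frac12$. If $t>0$, Lemma 5 gives $g=K_ke^k\ge p-\sigma_k$ at $\hat x_k$. Then $t\le\sigma_k/\beta$, and

$$t\le\tau,\qquad\mu\ge t+\theta,\qquad e^k(\hat x_k)=\mu\,\omega(x'). \tag{12}$$

*Step 3: if $t>0$ and $x'\in U^+$, the bottom is violated at $\hat x_k$.* In this case $\hat x_k$ is interior. Since $p$ and $g$ have the same horizontal gradient, (5) gives $\nabla b_k(\hat x_k)=(2\mu x',\nu)$ for some $\nu$. Emptiness at the vertex $(0,1)$ reads
$$\mu(1-\|x'\|^2)+\nu(1-t)-\|x'\|^2-(1-t)^2\le0 .$$
Hence $\nu\le\omega(x')/(1-t)\le(1+2\tau)\,\omega(x')$.

Suppose that a datapoint $v$ on the bottom lies within $rt$ of $\hat x_k$. Using (12) and $\omega(x')\ge\max\{1,2\|x'\|\}$, we obtain
$$0\ge\frac{b_k(v)}{\omega(x')}\ge\mu(1-r\tau)-t(1+2\tau)-r^2\tau^2\ge\theta(1-r\tau)-(r^2+r+2)\tau^2 .$$
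The right side is positive when $r\tau\le\frac12$, a contradiction.

*Step 4: the new point.* The height of $x_k$ is $0$, $t$ or $1$. Height $0$ gives type (i). At height $1$ we have $\|x_k-\hat x_k\|\ge\frac12$. Lemma 3 then places $x_k$ at distance at least $\rho_0$ from the vertex $(0,1)$, which gives type (iii).

In the remaining case, $0<t\le\tau$. Either $x_k$ has been projected onto a side facet, or $x_k=\hat x_k$ and $x'\notin U^+$ by Step 3. Both alternatives give type (ii). □

## 7 Conclusions

Theorems 2–6 and Remark 5 establish every entry of the table in Sect. 1. Under Assumption 1, the projection is not needed for these convergence guarantees. It increases the worst-case exponent for constant $K$ when $n\ge4$, and for adaptive $K$ with an exact target when $n\ge3$.

Once the projection is removed, the adaptive algorithm with an exact target is worst-case optimal. Under the conditions in the table, keeping $K$ constant costs a factor $\varepsilon^{-1/2}$, and a target that is too low triples the exponent.

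Two questions remain open here. Theorem 3(a) applies to the polyharmonic splines of [1], but Theorems 3(b), 5 and 6 use other interpolants permitted by Assumption 1, and we have not shown that splines attain those bounds. We have also not determined the exponent for a low target with fewer than $n+2$ constraints.
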